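\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Pack}{\mathrm{Pack}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Blind Statistical Compressed Sensing of Gaussian Mixture Models with Order-Optimal Numbers of Measurements, Matrices and Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Statistical compressed sensing is studied in the \emph{blind} setting, where the signal model must be learned from the measurements themselves. A collection of $I$ signals in $\R^N$ is divided at random among $G$ independent Gaussian matrices with $M$ rows, and each signal is measured once, without noise. It is shown that
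$M=\mathcal{O}(k+\log J)$, $G=\mathcal{O}(N/M)$ and $I=\mathcal{O}(JkN/M)$
suffice simultaneously for stable reconstruction. For \emph{every} collection, all but an expected fraction $\eta$ of the signals are recovered to within a constant times the root mean square distance of the collection to the best union of $J$ affine subspaces of dimension $k$, plus an arbitrarily small tolerance. The constants depend only on $\eta$. For an unknown mixture of $J$ Gaussians, this bounds the error by a constant times the best $k$-term linear approximation error, with no assumption on the weights, the separation or the eigenvalues. When $M\le N/8$ and $J\le 2^N$, each of the three orders is necessary for any non-adaptive matrices. The same orders of $M$ and $I$ suffice when every signal has its own matrix. The main tool is a gluing theorem: low-complexity models fitted independently to the measurements of $\mathcal{O}(N/M)$ matrices yield a stable decoder for the signals that they fit, even if they are not projections of a common model. The decoders for mixtures rely on exhaustive search. For a single Gaussian, a closed-form decoder is given.
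\end{abstract}

\section{Introduction}

In compressed sensing (CS), a signal $x\in\R^N$ is observed through $y=\Phi x\in\R^M$, with $M\ll N$. A decoder is \emph{instance optimal} if its error is at most a constant times the error of the best approximation of $x$ in the signal model~\cite{cohen}. Yu and Sapiro~\cite{yu} carried this notion over to collections of signals, under the name of statistical compressed sensing (SCS). For a known Gaussian distribution, they compared the average error obtained from $\mathcal{O}(k)$ measurements with that of the best $k$-term approximation. For a Gaussian mixture model (GMM) with $J$ components, they proposed a piecewise linear decoder. Later work located the low-noise phase transition for a known GMM~\cite{renna}, and treated general priors that are known or approximately known~\cite{jalal}.

The experiments in~\cite{yu} go further than this theory. There the GMM is estimated from the compressed signals alone, and the results are better than those of a dictionary trained on a large database; see also~\cite{yang}. The analysis of estimation in the compressed domain was left open in~\cite{yu}, as was the extension to non-Gaussian signals. One would like to know what it costs not to have the model.

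Three resources are involved: the number $M$ of measurements per signal, the number $G$ of distinct sensing matrices, and the number $I$ of signals. This paper shows that the requirements of blind instance optimality are
\begin{equation}
\label{eq:three}
M\gtrsim k+\log J,\qquad GM\gtrsim N,\qquad IM\gtrsim JkN .
\end{equation}
Each is necessary when $M\le N/8$ and $J\le 2^N$. With independent Gaussian matrices and noiseless measurements, all three can be met with equality at the same time, up to constants that depend only on the fraction of signals allowed to fail. The first requirement is present even when the model is known. The second says that the matrices together see all of $\R^N$. In the third, $JkN$ is the number of scalars in a database that holds $k$ fully sampled signals per Gaussian. The upper bounds hold for arbitrary collections of signals, Gaussian or not.

Earlier theory of blind CS~\cite{gleichman} is mostly about uniqueness for signals that lie exactly in the model. Conditions are known for unions of subspaces~\cite{silva}, for generic subspaces with missing entries~\cite{pimentel16}, and for sparse signals sensed by matrices that share a block of rows~\cite{agha}. The closest result is due to Tachella, Chen and Davies~\cite{tachella}, and is reviewed in~\cite{survey}. They prove that a bounded or conic set of box dimension $k$ is determined by its complete images under $G$ generic matrices if $M>k+N/G$, and that $GM\ge N$ is necessary. Their theorem does not cover full-rank Gaussians, gives no error bound, and leaves the number of signals aside. For one-bit measurements of low-dimensional sets, \cite{onebit} bounds the identification error, with a bound on the number of observations that is exponential in $k$. For a single subspace there are efficient estimators, whose guarantees depend on an eigengap~\cite{azizyan}, or on incoherence and a condition number~\cite{nayer}. The bounds that attain~\eqref{eq:three} involve none of these quantities, and no logarithm of $N$ or of the dynamic range.

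Section~\ref{sec:single} fixes the setting and gives a closed-form blind decoder for a single Gaussian. Section~\ref{sec:own} treats mixtures when each signal has its own matrix, as in the experiments of~\cite{yu}. Least squares is then instance optimal outside a small set of signals, under the first and third conditions in~\eqref{eq:three}.

Section~\ref{sec:few} reduces the number of matrices to $\mathcal{O}(N/M)$, where least squares can fail. A model is instead fitted separately to the measurements of each matrix, and the fits are glued by a vote (Theorem~\ref{thm:glue}). This leads to the main result, Theorem~\ref{thm:main}. The necessity of~\eqref{eq:three} is proved in Section~\ref{sec:lower}.

\section{Blind SCS for a Single Gaussian Model}
\label{sec:single}

\subsection{Setting}

The $I=Gn$ signals are divided into $G$ groups of size $n$. A signal $x_i$ in group $g$ is observed as $y_i=\Phi_gx_i$. A \emph{blind decoder} receives the matrices, the measurements and the integers $J,k\ge1$, and returns estimates $\hat x_i$. Throughout, $k\le N$, $M\le N$ and $0<\eta<1$. A \emph{Gaussian matrix} has size $M\times N$ and independent $\mathcal N(0,1/M)$ entries. The letters $C$ and $c$ denote sufficiently large and sufficiently small absolute constants, which may change between occurrences. Vector norms are Euclidean, and $B(a,r)$ is the closed ball of center $a$ and radius $r$.

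A \emph{$k$-flat} is an affine subspace of dimension at most $k$. The approximation error $\sigma$ of a collection is defined by
\begin{equation}
\label{eq:sigma}
\sigma^2=\min_S\ \frac1I\sum_{i=1}^I\dist(x_i,S)^2,
\end{equation}
where $S$ ranges over the unions of $J$ $k$-flats. Suppose that the signals are drawn independently from a GMM $\sum_{j\le J}\pi_j\mathcal N(\mu_j,\Sigma_j)$, and let $\lambda_{j,1}\ge\dots\ge\lambda_{j,N}$ be the eigenvalues of $\Sigma_j$. Taking for $S$ the principal $k$-flats of the Gaussians gives
\begin{equation}
\label{eq:sigmak}
\E\,\sigma^2\le\sigma_k^2:=\sum_{j}\pi_j\sum_{m>k}\lambda_{j,m}.
\end{equation}
The right side is the best $k$-term linear approximation error used in~\cite{yu}, for an oracle that knows both the GMM and the component of each signal.

Three standard estimates for independent Gaussian matrices will be used~\cite{vershynin}. For a fixed $v\neq0$,
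\begin{align}
\Pr(\|\Phi v\|\le a\|v\|)&\le(2a)^M &&(a>0), \label{eq:small}\\
\Pr(\|\Phi v\|\ge a\|v\|)&\le e^{-(a-1)^2M/2} &&(a\ge1). \label{eq:large}
\end{align}
If $GM\ge N$, then with probability at least $1-e^{-GM/2}$,
\begin{equation}
\label{eq:op}
\sum_{g=1}^G\|\Phi_gv\|^2\le9G\|v\|^2\qquad\text{for all }v\in\R^N .
\end{equation}

\subsection{Closed-Form Decoder}

Let $J=1$ and $n=2k+2$. Let $P_g$ be the orthogonal projector in $\R^M$ onto the complement of the span of the measurements in group $g$, and let $m_g$ be its rank. Form
\[
Q=\frac1G\sum_{g=1}^G\frac{M}{m_g}\,\Phi_g^TP_g\Phi_g ,
\]
and let the columns of $V$ be orthonormal eigenvectors for the $2n$ smallest eigenvalues of $Q$. A signal measured by a further matrix $\Phi_0$ is decoded by the linear filter $\Delta=V(\Phi_0V)^\dagger$. Each group can thus be decoded using the others. The construction combines the lifting of normal vectors, used for exact subspaces in~\cite{pimentel15}, with the averaging of projectors in distributed principal component analysis~\cite{fan}.

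\begin{theorem}
\label{thm:single}
Let the signals of the $G$ groups and a further signal $x$ be drawn from any Gaussian $\mathcal N(\mu,\Sigma)$, and let $\Phi_0,\dots,\Phi_G$ be Gaussian matrices, all independent. If $n=2k+2$, $M\ge8k+9$ and $GM\ge CN$, there is an event $\cE$ of probability at least $1-e^{-N}$, determined by the $G$ groups, such that
\[
\E\big[\one_{\cE}\,\|x-\Delta\Phi_0x\|^2\big]\le20\,\sigma_k^2 .
\]
\end{theorem}

\begin{proof}
Let $\Pi_g$ be the projector onto the span of the signals in group $g$. Given the signals, $P_g$ is a function of $\Phi_g\Pi_g$, which is independent of $\Phi_g(\Id-\Pi_g)$, and $P_g\Phi_g\Pi_g=0$. Hence, for a fixed unit vector $v$,
\[
v^TQv=\frac1G\sum_g\|(\Id-\Pi_g)v\|^2\,\frac{\chi^2_{m_g}}{m_g},
\]
with independent chi-square variables and $m_g\ge M/2$. The conditional mean of $Q$ is $\bar Q=\Id-\frac1G\sum_g\Pi_g$. By Bernstein's inequality, $|v^T(Q-\bar Q)v|>1/8$ has probability at most $2e^{-cGM}$. A union bound over a $1/4$-net of the sphere with at most $9^N$ points shows that $\cE=\{\|Q-\bar Q\|\le1/4\}$ has the stated probability.

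Since $\Id-\bar Q$ is positive semidefinite with trace at most $n$, at most $2n$ eigenvalues of $\bar Q$ are below $1/2$. On $\cE$, at most $2n$ eigenvalues of $Q$ are therefore below $1/4$, and $e=(\Id-VV^T)x$ satisfies $\|e\|^2\le4x^TQx$. Moreover $\E\,x^TQx=\E\|(\Id-\Pi_1)x\|^2$.

This last quantity is bounded as in~\cite{halko}, using $\E\|Z^\dagger\|_F^2=a/(b-a-1)$ for an $a\times b$ matrix $Z$ of independent standard normals with $b\ge a+2$. The span of a group contains its mean $\bar x$ and $n-1=2k+1$ orthonormal contrasts of its signals. The contrasts are independent $\mathcal N(0,\Sigma)$ vectors, and are independent of $x-\bar x\sim\mathcal N(0,(1+1/n)\Sigma)$. Write each of these vectors as a multiple of $\Sigma^{1/2}$ applied to a standard normal vector. Take the least-norm combination of the contrasts that matches $x-\bar x$ in the first $k$ standardized principal coordinates. Its coefficients are independent of the other coordinates, and have expected squared norm $(1+1/n)\,k/k=1+1/n$. The residual thus has mean square $2(1+1/n)\sigma_k^2\le\frac52\sigma_k^2$, and so $\E[\one_\cE\|e\|^2]\le10\sigma_k^2$.

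Finally, $x-\Delta\Phi_0x=e-V(\Phi_0V)^\dagger\Phi_0e$, and $\Phi_0e$ is independent of $\Phi_0V$. Averaging over $\Phi_0$ multiplies $\|e\|^2$ by $1+2n/(M-2n-1)\le2$.
\end{proof}

The number of signals used is $I=\mathcal{O}(kN/M)$, in agreement with~\eqref{eq:three}, and it does not depend on the eigenvalues of $\Sigma$.

\section{Blind SCS for GMMs with One Matrix per Signal}
\label{sec:own}

In this section $x_1,\dots,x_I$ are arbitrary fixed vectors, and $y_i=\Phi_ix_i$ with independent Gaussian matrices. The decoder minimizes
\begin{equation}
\label{eq:ls}
\frac1I\sum_{i=1}^I\|y_i-\Phi_i\hat x_i\|^2
\end{equation}
over all $\hat x_1,\dots,\hat x_I$ contained in a union of $J$ $k$-flats, to within $\delta^2$ of the infimum. The tolerance $\delta>0$ is arbitrary, and may be zero when the infimum is attained.

\subsection{Leave-One-Out Approximation}

A fitted flat can pass very close to some signals and very far from others, so a net of flats at any single scale is of no use. The following leverage score argument, familiar from regression and from column subset selection, compares the flat with one spanned by the signals themselves.

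\begin{lemma}
\label{lem:loo}
Let $x_1,\dots,x_n$ be any points, let $z_1,\dots,z_n$ lie in a $k$-flat, let $\omega_i>0$, and put $W=\sum_i\omega_i^2\|x_i-z_i\|^2$. Outside a set of at most $2(k+1)$ exceptional indices, there are affine combinations $\bar x_i=\sum_{l\ne i}c_{il}x_l$ such that
\[
{\sum_i}'\omega_i^2\|x_i-\bar x_i\|^2\le4W,
\]
where $\sum'$ omits the exceptional indices. If all $\omega_i=1$, then also $\sum_i'\sum_{l\neq i}c_{il}^2\le2(k+1)$.
\end{lemma}

\begin{proof}
Let $a_i\in\R^k$ be coordinates of $z_i$ in the flat. Let $H$ be the orthogonal projector onto the column space of the matrix with rows $\omega_i(1,a_i^T)$, and put $h_i=H_{ii}$. As $\sum_ih_i\le k+1$, at most $2(k+1)$ indices have $h_i>1/2$. For the others, set
\[
c_{il}=\frac{H_{il}\,\omega_l}{(1-h_i)\,\omega_i}.
\]
The matrix $\Id-H$ annihilates the vector $(\omega_l)_l$, so $\sum_{l\ne i}c_{il}=1$. It also annihilates the matrix with rows $\omega_lz_l^T$. If $D$ has rows $\omega_l(x_l-z_l)^T$, the $i$th row of $(\Id-H)D$ is therefore $(1-h_i)\omega_i(x_i-\bar x_i)^T$. The first claim follows from $\|(\Id-H)D\|_F^2\le W$. With unit weights, $\sum_{l\ne i}c_{il}^2=h_i/(1-h_i)\le2h_i$.
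\end{proof}

\subsection{From Random Matrices to a Null Space Property for All Flats}

\begin{definition}
A flat $F$ \emph{fools} the index $i$ if there is a $z\in F$ with $\|\Phi_i(x_i-z)\|<\frac12\|x_i-z\|$.
\end{definition}

\begin{lemma}
\label{lem:fool}
Let $b\le I/2$ be an integer with $bM\ge CkN$, and assume $M\ge Ck$ and $M\ge200\log(2eI/b)$. With probability at least $1-e^{-bM/100}$, no $k$-flat fools $2b$ indices.
\end{lemma}

\begin{proof}
Suppose that $F$ fools a set $K$ of $2b$ indices. Let $z_i\in F$ be the corresponding points, and put $r_i=\|x_i-z_i\|>0$.

Apply Lemma~\ref{lem:loo}, with $\omega_i=1/r_i$, to any $8(k+1)\le2b$ indices of $K$. At most a quarter of them are exceptional, and at most a quarter have $\|x_i-\bar x_i\|>4r_i$. Average over the choice of these indices and of the one left out. This gives a set $A\subset K$ of $8k+7$ indices such that the affine hull $V$ of $(x_l)_{l\in A}$ satisfies $\dist(x_i,V)\le4r_i$ for at least half of $K\setminus A$. The inequality also holds on $A$, so it holds on a set $K'\subset K$ of size $b$.

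For $i\in K'$, let $v_i$ be the projection of $x_i$ onto $V$, and let $u_i$ be the unit vector along $x_i-v_i$, or zero if $x_i=v_i$. The unit vectors $d_i=(x_i-z_i)/r_i$ can be written as
\begin{equation}
\label{eq:dec}
d_i=\alpha_iu_i+\ell_i,\qquad|\alpha_i|\le4,\qquad\|\ell_i\|\le5,\qquad\mathrm{rank}\,[\ell_i]_{i\in K'}\le16k .
\end{equation}
Indeed, the vectors $\ell_i=(v_i-z_i)/r_i$ lie in a linear space of dimension at most $(8k+6)+k+1\le16k$. The $u_i$ depend only on $A$, and the scales $r_i$ no longer appear.

Now fix $A$ and $K'$, and let $\mathcal D$ be the compact set of all families $d=(d_i)_{i\in K'}$ of unit vectors of the form~\eqref{eq:dec}. Put $Z=\min_{d\in\mathcal D}\sum_i\sqrt M\|\Phi_id_i\|$. The flat $F$ would force $Z<b\sqrt M/2$. For families $w=(w_i)$ of unit vectors in $\R^M$, consider the Gaussian processes
\[
Y_{d,w}=\sum_i\sqrt M\,w_i^T\Phi_id_i,\qquad X_{d,w}=\sum_i\big(\xi_i^Tw_i+\zeta_i^Td_i\big),
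\]
where $\xi_i,\zeta_i$ are independent standard normal vectors. Unit vectors satisfy
\[
\|w_id_i^T-w_i'd_i'^T\|_F^2\le\|w_i-w_i'\|^2+\|d_i-d_i'\|^2,
\]
with equality if $d_i=d_i'$. The increments of $Y$ thus have variance at most that of the increments of $X$, with equality when $d=d'$. Under these conditions, Gordon's inequality~\cite{gordon} states that $\E\min_d\max_wY_{d,w}\ge\E\min_d\max_wX_{d,w}$. Therefore
\begin{align*}
\E Z&\ge b\sqrt{M-1}-\E\max_{d\in\mathcal D}\sum_i\zeta_i^Td_i\\
&\ge b\sqrt{M-1}-4b-20\sqrt{kb}\,(\sqrt N+\sqrt b)\ \ge\ 0.7\,b\sqrt M .
\end{align*}
The second inequality holds because $[\ell_i]$ has nuclear norm at most $20\sqrt{kb}$ and $[\zeta_i]$ has expected operator norm at most $\sqrt N+\sqrt b$. The third uses the assumptions on $M$ and $b$.

The variable $Z$ is a $\sqrt b$-Lipschitz function of the standard normal entries of the $\sqrt M\Phi_i$. Gaussian concentration gives $\Pr(Z<b\sqrt M/2)\le e^{-bM/50}$. The number of choices of $(K,A,K')$ is at most $\binom I{2b}4^{2b}\le(2eI/b)^{2b}\le e^{bM/100}$, and a union bound completes the proof.
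\end{proof}

\subsection{Instance Optimality}

\begin{theorem}
\label{thm:own}
Let each signal of an arbitrary collection be sensed by its own independent Gaussian matrix, and assume
\[
M\ge C\big(k+\log(2J/\eta)\big),\qquad IM\ge CJkN/\eta .
\]
There are an event $\cE$ of probability at least $1-e^{-kN}$ and a random set $K$ of at most $\eta I$ indices such that the decoder~\eqref{eq:ls} satisfies
\[
\E\Big[\one_\cE\,\frac1I\sum_{i\notin K}\|x_i-\hat x_i\|^2\Big]\le4(\sigma^2+\delta^2).
\]
For signals drawn from a GMM with $J$ components, the bound holds with $\sigma_k$ in place of $\sigma$.
\end{theorem}

\begin{proof}
Let $\cE$ be the event of Lemma~\ref{lem:fool} with $b=\lfloor\eta I/(2J)\rfloor$. On $\cE$, let $K$ be the set of indices fooled by at least one of the $J$ fitted flats, so that $|K|<2bJ\le\eta I$. For $i\notin K$, we have $\|x_i-\hat x_i\|\le2\|y_i-\Phi_i\hat x_i\|$. Let $s_i$ be a point nearest to $x_i$ in an optimal union in~\eqref{eq:sigma}. The value of~\eqref{eq:ls} at the output is at most $\delta^2+\frac1I\sum_i\|\Phi_i(x_i-s_i)\|^2$, whose expectation is $\delta^2+\sigma^2$. The last statement follows from~\eqref{eq:sigmak}.
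\end{proof}

Some exceptional signals are unavoidable when $M<N$. With $J\ge2$, one signal can be an arbitrary vector of $\R^N$ while $\sigma=0$.

\section{Blind SCS for GMMs with Few Matrices}
\label{sec:few}

With $G=\mathcal{O}(N/M)$ matrices, least squares is no longer reliable. Suppose that all the signals equal $x$. Any $\lfloor(N-1)/M\rfloor$ matrices have a common null vector $v$, so a flat through $x+v$ fits their groups exactly. Up to $J\lfloor(N-1)/M\rfloor$ groups can thus be fitted with zero residual and arbitrarily large error.

The decoder of this section accepts a point only if many groups support it. It builds on the intersection of preimages in~\cite{tachella}. That construction starts from the exact images of the true model, which are unavailable here. With $\mathcal{O}(Jk)$ signals per group, a fitted model may merge classes and contain flats unrelated to the true ones, and its components cannot be matched across groups.

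\subsection{From Independent Fits to a Decoder}

Let $\Pack(T,s)$ be the largest number of points of $T$ with pairwise distances greater than $s$.

\begin{definition}
A set $T\subset\R^M$ is \emph{thin at scale $t>0$} if
\[
\Pack\big(T\cap B(y,rt),\,4t\big)\le r^{M/40}\qquad\text{for all }y\in\R^M\text{ and }r\ge2 .
\]
\end{definition}

Given sets $T_1,\dots,T_G\subset\R^M$, define the glued model
\begin{equation}
\label{eq:omega}
\Omega=\big\{x\in\R^N:\ \dist(\Phi_gx,T_g)<t\ \text{ for at least $G/2$ indices }g\big\}.
\end{equation}
Let $r_0$ be a large absolute constant. Choose a maximal subset of $\Omega$ with pairwise distances greater than $2r_0t$, and use it as a codebook, as in compression-based CS~\cite{jalali}.\footnote{The set $\Omega$ is open. A greedy scan of its rational points gives a measurable codebook within $2r_0t$ of every point of $\Omega$.} From $y=\Phi_0x$, the decoder $\Delta$ returns the first codeword $z$ with $\|y-\Phi_0z\|\le4r_0t$, or zero if there is none.

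\begin{theorem}[Gluing]
\label{thm:glue}
Let $(\Phi_g,T_g)$, $1\le g\le G$, be independent pairs with $GM\ge256N$. Assume that $\Phi_g$ is a Gaussian matrix, and that $T_g$ is a random closed set, thin at scale $t$, which may depend on $\Phi_g$ in any way. Let $\Phi_0$ be a Gaussian matrix independent of the pairs. For every fixed $x\in\R^N$,
\[
\Pr\big(\|x-\Delta(\Phi_0x)\|>Ct\big)\le\frac2G\sum_{g=1}^G\Pr(\Phi_gx\notin T_g)+3e^{-M/2}.
\]
\end{theorem}

The sets $T_g$ may come from any learning procedure, and no model in $\R^N$ is assumed to exist. The proof shows that $\Omega$ has low complexity nevertheless. By scaling, take $t=1$. Say that $g$ \emph{supports} $z$ if $\dist(\Phi_gz,T_g)<7$, and define the deterministic function
\[
p(z)=\frac1G\sum_g\Pr(g\text{ supports }z).
\]
The first step counts collisions, as in the energy proof of Marstrand's projection theorem~\cite{kaufman}.

\begin{lemma}
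\label{lem:popular}
For $r\ge r_0$ and $a\in\R^N$, the set $\{z\in B(a,r):p(z)>r^{-M/16}\}$ is covered by at most $r^{3M/16}$ balls of radius $\sqrt r-1$.
\end{lemma}

\begin{proof}
Put $q=r^{-M/16}$. Let $z_1,\dots,z_L$ be a maximal family in the set with pairwise distances greater than $\sqrt r-1$. Draw $g$ uniformly, and let $Z$ count the points $z_l$ that $g$ supports and that satisfy $\|\Phi_g(z_l-a)\|\le r^2-7$. By~\eqref{eq:large}, the second condition fails with probability at most $q/2$ when $r_0$ is large. Hence $\E Z\ge qL/2$.

By thinness, $T_g\cap B(\Phi_ga,r^2)$ is covered by at most $r^{M/20}$ balls of radius $4$. The images of the $Z$ counted points therefore lie in at most $r^{M/20}$ balls of radius $11$. By the Cauchy--Schwarz inequality, at least $Z^2r^{-M/20}$ ordered pairs $(l,l')$, including those with $l=l'$, satisfy $\|\Phi_g(z_l-z_{l'})\|\le22$. Taking expectations and using~\eqref{eq:small},
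\[
\tfrac14\,r^{-7M/40}L^2\le L+L^2\Big(\frac{44}{\sqrt r-1}\Big)^M .
\]
Note that $7/40<3/16<1/2$. For a large $r_0$ and every $M\ge1$, the left side is at least $2r^{-3M/16}L^2$, and the last term is at most $r^{-3M/16}L^2$. Thus $L\le r^{3M/16}$.
\end{proof}

\begin{lemma}
\label{lem:omega}
Let $\cE$ be the event~\eqref{eq:op}. For all $r\ge1$,
\[
f(r):=\sup_{a\in\R^N}\E\big[\one_\cE\,\Pack(\Omega\cap B(a,r),\,2r_0)\big]\le r^{M/2}.
\]
\end{lemma}

\begin{proof}
If $r\le r_0$, the packing number is at most one. Let $r>r_0$ and $q=r^{-M/16}$. Fix a $1$-net of $B(a,r)$ with at most $(3r)^N\le r^{2N}$ points, contained in that ball. Assign each point $x$ of a packing of $\Omega\cap B(a,r)$ to a net point $z$ with $\|x-z\|\le1$. Distinct points receive distinct net points. On $\cE$, at most $G/4$ indices have $\|\Phi_g(x-z)\|>6$, so at least $G/4$ indices support $z$.

If $p(z)\le q$, independence and the Chernoff bound show that this much support has probability at most $(4eq)^{G/4}\le r^{-GM/128}\le r^{-2N}$. Such net points contribute at most one to the expectation.

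If $p(z)>q$, Lemma~\ref{lem:popular} places $x$ in one of at most $r^{3M/16}$ balls of radius $\sqrt r$. These balls are deterministic, so
\[
f(r)\le1+r^{3M/16}f(\sqrt r).
\]
Induction over the ranges $r\le r_0^{2^l}$, $l=0,1,\dots$, gives $f(r)\le1+r^{7M/16}\le r^{M/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:glue}]
By Markov's inequality, $\Pr(x\notin\Omega)\le\frac2G\sum_g\Pr(\Phi_gx\notin T_g)$. If $x\in\Omega$, its nearest codeword is within $2r_0$. By~\eqref{eq:large}, this codeword fails the decoder's test with probability at most $e^{-M/2}$.

Let $\rho_l=2^l\rho_0$. By Lemma~\ref{lem:omega}, the independence of $\Phi_0$ and~\eqref{eq:small}, the probability that $\cE$ holds and that some codeword with $\rho_l<\|z-x\|\le2\rho_l$ passes the test is at most
\[
(2\rho_l)^{M/2}(8r_0/\rho_l)^M=(128r_0^2/\rho_l)^{M/2}.
\]
For a large absolute constant $\rho_0$, the sum over $l\ge0$ is at most $e^{-M/2}$. Finally, $\cE$ fails with probability at most $e^{-M/2}$.
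\end{proof}

\subsection{Model Selection in the Measurement Domain}

It remains to learn a thin set that contains most future measurements. Selecting the best labeling of the training signals and applying a union bound would cost an extra factor $\log J$ in their number. This is avoided by a list version of the weighted majority algorithm~\cite{littlestone,moran}, which keeps every point that has a small share of the vote.

Let $\cH$ be a finite set of hypotheses, each of which \emph{hits} or \emph{misses} each item of a sequence. Fix $0<\gamma\le1/4$. A hypothesis that has missed $m$ earlier items has weight $\gamma^m$. An item is a \emph{mistake} if the hypotheses that hit it carry less than a fraction $\gamma$ of the total weight.

\begin{lemma}
\label{lem:vote}
(i) If some hypothesis misses at most $m^*$ items, the number of mistakes is at most $2m^*+2\log|\cH|/\log(1/\gamma)$.

(ii) Suppose that each hypothesis is a union of at most $J$ $2k$-flats in $\R^M$, and hits the points within distance $t$ of it. For any weights, the set of points hit by at least a fraction $\gamma$ of the weight is closed, and is thin at scale $t$ provided that $4k+\log_2(J/\gamma)\le M/40$.
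\end{lemma}

\begin{proof}
(i) The total weight starts at $|\cH|$, never increases, and ends at no less than $\gamma^{m^*}$. Each mistake multiplies it by at most $2\gamma\le\sqrt\gamma$.

(ii) The set is a finite union of finite intersections of closed sets. Consider $L$ of its points in a ball of radius $rt$, $r\ge2$, with pairwise distances greater than $4t$. Those within $t$ of a given flat project onto it as points more than $2t$ apart, in a ball of radius $rt$. By volume, there are at most $(1+r)^{2k}\le r^{4k}$ of them. Averaging over the hypotheses gives $\gamma L\le Jr^{4k}$, and so $L\le r^{4k+\log_2(J/\gamma)}$.
\end{proof}

The hypotheses will be least-squares flats of dimension $2k$. The additional $k$ dimensions make them accurate on new points without any eigengap.

\begin{lemma}
\label{lem:pca}
Let $y_1,\dots,y_n$ have total squared distance $W$ to some $k$-flat. Let $F_i$ be any least-squares $2k$-flat of the points other than $y_i$. Outside a set of at most $2(k+1)$ exceptional indices, $\sum_i'\dist(y_i,F_i)^2\le12W$.
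\end{lemma}

\begin{proof}
Let $s_1\ge s_2\ge\cdots$ be the singular values of the centered points $(y_l)_{l\ne i}$. The matrix of their residuals from $F_i$ has operator norm $s_{2k+1}$, and $(k+1)s_{2k+1}^2\le\sum_{m>k}s_m^2\le W$. The affine combination $\bar y_i$ of Lemma~\ref{lem:loo} therefore satisfies
\[
\dist(\bar y_i,F_i)^2\le\frac W{k+1}\sum_{l\ne i}c_{il}^2 .
\]
Summing $\dist(y_i,F_i)^2\le2\|y_i-\bar y_i\|^2+2\,\dist(\bar y_i,F_i)^2$ gives at most $8W+4W$.
\end{proof}

\subsection{Performance Bounds}

The signals are now placed in the $G$ groups by a uniformly random permutation, independent of the matrices. For independent and identically distributed signals, any fixed placement is equivalent to this.

\begin{theorem}
\label{thm:main}
Let an arbitrary collection of $I=Gn$ signals be divided at random into $G$ groups of size $n$, sensed by independent Gaussian matrices, and assume
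\[
M\ge C\big(k+\log(2J/\eta)\big),\qquad G\ge C\Big(\frac NM+\frac1\eta\Big),\qquad n\ge\frac{CJk}{\eta^4}.
\]
For every $\delta>0$ there is a randomized blind decoder, which uses no information about the signals or about $\sigma$ beyond the measurements, such that
\[
\frac1I\sum_{i=1}^I\Pr\Big(\|x_i-\hat x_i\|>C\big(\eta^{-3/2}\sigma+\delta\big)\Big)\le\eta .
\]
For signals drawn from any GMM with $J$ components, all but an expected fraction $2\eta$ have error at most $C(\eta^{-2}\sigma_k+\delta)$.
\end{theorem}

\begin{proof}
Put $\beta=\eta/15$, $n_1=\lceil4Jk/\beta^3\rceil$ and $n_2=\lceil n_1/\beta\rceil$, so that $n_1+n_2\le n$.

\emph{The decoder.} In each group, the first $n_1$ measurement vectors are used for fitting and the next $n_2$ for validation. Each labeling of the fitting vectors by $\{1,\dots,J\}$ gives a hypothesis, the union of the least-squares $2k$-flats of its nonempty classes. Thus $|\cH|=J^{n_1}$. At scale $t$, a hypothesis hits the points within distance $t$ of it. Let $t_g$ be the smallest scale at which some hypothesis of group $g$ misses at most $\beta n_2$ validation vectors.

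To decode a group, designate $\lceil1/\beta\rceil$ of the other groups as \emph{pilots} and the rest as \emph{voters}. There are at least $256N/M$ voters. Set
\[
t=\delta+\max\{t_g:g\text{ is a pilot}\},\qquad\gamma=1/(4J),
\]
and draw $s$ uniformly from $\{1,\dots,n_2\}$. For each voter $g$, compute the weights at scale $t$ from its first $s-1$ validation vectors. Let $T_g$ be the set of points hit by at least a fraction $\gamma$ of the weight. Apply the decoder of Theorem~\ref{thm:glue} to these sets.

Let $x$ be the signal at a fixed position of the decoded group. It is a uniformly random member of the collection, so it suffices to bound its failure probability.

\emph{The scale is not too large.} Label each signal by its nearest flat in an optimal union in~\eqref{eq:sigma}. In a given group, let $S^*$ be the hypothesis produced by these labels. Consider the $n_1$ fitting vectors together with one validation vector $y$, and apply Lemma~\ref{lem:pca} within each class, with the image of the optimal flat as the reference $k$-flat. There are at most $2J(k+1)$ exceptional indices in all. The sum of the quantities $W$ over the classes has expectation $(n_1+1)\sigma^2$. The $n_1+1$ vectors are exchangeable, so Markov's inequality with $\tau=\sqrt{12}\,\beta^{-3/2}\sigma$ gives
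\[
\Pr\big(\dist(y,S^*)>\tau\big)\le\frac{2J(k+1)}{n_1+1}+\beta^3\le2\beta^3 .
\]
A second use of Markov's inequality gives $\Pr(t_g>\tau)\le2\beta^2$. A union bound over the pilots yields
\begin{equation}
\label{eq:scale}
\Pr(t>\tau+\delta)\le4\beta .
\end{equation}

\emph{A voter usually accepts $x$.} Fix a voter $g$. Since the groups are exchangeable, $t_g$ exceeds the scales of all the pilots with probability at most $\beta$. When $t_g\le t$, Lemma~\ref{lem:vote}(i) bounds the number of mistakes on the validation sequence of $g$ by $2\beta n_2+2n_1\le4\beta n_2$. Exchanging $x$ with the $s$th validation signal of $g$ preserves the joint distribution, and changes neither $t$ nor $T_g$. Hence $\Pr(\Phi_gx\notin T_g)$ equals the expected fraction of mistakes, which is at most $5\beta$.

\emph{Gluing.} Condition on the permutation, on $s$ and on the matrices of the pilots. Then $x$ and $t$ are fixed. The pairs $(\Phi_g,T_g)$ of the voters are independent of one another and of the matrix that senses $x$. Each $T_g$ is thin at scale $t$ by Lemma~\ref{lem:vote}(ii). Applying Theorem~\ref{thm:glue} and averaging gives
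\[
\Pr(\|x-\hat x\|>Ct)\le10\beta+3e^{-M/2}\le11\beta .
\]
Together with~\eqref{eq:scale}, this proves the first claim. For a GMM, \eqref{eq:sigmak} gives $\sigma\le\sigma_k/\sqrt\eta$ with probability at least $1-\eta$.
\end{proof}

For fixed $\eta$, the smallest admissible values in Theorem~\ref{thm:main} attain all three orders in~\eqref{eq:three}. None of them depends on $\delta$.

Theorems~\ref{thm:own} and~\ref{thm:main} cover groups of size $n=1$ and $n\gtrsim Jk$. The gluing theorem also covers the sizes in between, at the price of a logarithmic factor and of two bounds supplied to the decoder.

\begin{theorem}
\label{thm:any}
Let a collection be divided at random into $G$ groups of any common size, sensed by independent Gaussian matrices. Suppose that the decoder is given $R,\tau>0$ with $\max_i\|x_i\|\le R$ and $\sigma\le\tau$, and that
\[
M\ge C\big(k+\log(2J/\eta)\big),\qquad GM\ge CN,\qquad IM\ge\frac{CJkN}{\eta}\log\Big(2+\frac R\tau\Big).
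\]
Then a randomized decoder recovers all but an expected fraction $\eta$ of the signals to within $C\tau/\sqrt\eta$.
\end{theorem}

\begin{proof}
Each optimal flat in~\eqref{eq:sigma} can be written as $a+U\R^k$, where $a$ is the centroid of its class and $U$ has orthonormal columns. Then $\|a\|\le R$, and the projections of the signals have coefficient vectors of norm at most $2R$. Take a $\tau$-net for $a$ and a $(\tau/R)$-net, in operator norm, for $U$. This gives a fixed family $\cH$ of at most $(1+2R/\tau)^{2JkN}$ unions of $J$ $k$-flats in $\R^N$, one of which is within root mean square distance $4\tau$ of the collection.

Put $\beta=\eta/7$, $t=4\tau/\sqrt\beta$ and $\gamma=2^{-M/100}$. Say that $S\in\cH$ hits the item $(\Phi,y)$ if $\dist(y,\Phi S)\le t$. To decode a group, designate $\lfloor G/2\rfloor$ other groups as a \emph{pool} and the rest as voters. List the items of the pool group by group. The best hypothesis misses an expected fraction at most $\beta$ of them. By Lemma~\ref{lem:vote}(i), the expected fraction of mistakes is at most $3\beta$.

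Draw an item of the pool uniformly, say position $s$ of group $g^*$. For each voter $g$, compute the weights from the pool groups that precede $g^*$, followed by the first $s-1$ items of group $g$. Let $T_g$ be the set of $y$ for which $(\Phi_g,y)$ is hit by at least a fraction $\gamma$ of the weight. It is thin at scale $t$ by Lemma~\ref{lem:vote}(ii). For a signal $x$ at a fixed position of the decoded group, exchangeability identifies $\Pr(\Phi_gx\notin T_g)$ with the expected fraction of mistakes in the pool. Given the permutation, the pool and $(g^*,s)$, the pairs $(\Phi_g,T_g)$ are independent. Theorem~\ref{thm:glue} bounds the failure probability by $6\beta+3e^{-M/2}\le\eta$.
\end{proof}

\section{Necessary Conditions}
\label{sec:lower}

The matrices are now arbitrary. They and the assignment of signals to them may be random, but are independent of the GMM and of the signals. Call a scheme \emph{stable with constant $C_0$} if there is a $\delta>0$ such that, for every GMM with at most $J$ components, the expected fraction of signals with error at most $C_0\sigma_k+\delta$ is at least $1/2$. Theorems~\ref{thm:own} and~\ref{thm:main}, with a small fixed $\eta$, give stable schemes with an absolute constant $C_0$. The converse uses standard arguments: channel capacity as in~\cite{price}, a common null vector as in~\cite{tachella}, and a dimension count.

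\begin{theorem}
\label{thm:lower}
Assume $M\le N/8$ and $J\le2^N$. Every scheme that uses at most $G$ distinct matrices and is stable with constant $C_0$ satisfies
\[
M\ge k,\qquad M\ge\frac{c\log(2J)}{\log(C_0+2)},\qquad GM\ge N,\qquad IM\ge\frac{JkN}8 .
\]
\end{theorem}

\begin{proof}
The guarantee persists when the GMM is drawn at random, and when the decoder is given side information.

If $M<k$, take a Gaussian with $k$ eigenvalues equal to $R^2$ and the others zero. If $GM<N$, take a Gaussian with zero covariance and a mean drawn from $\mathcal N(0,R^2\Id)$. In both cases $\sigma_k=0$, and the posterior of each signal is Gaussian with variance $R^2$ in some direction. The probability of an error at most $\delta$ tends to zero as $R\to\infty$.

For the second inequality, take equal weights and covariances $(\delta^2/N)\Id$, so that $\sigma_k\le\delta$. Draw the means independently from $\mathcal N(0,(R^2/N)\Id)$ with $R=40(C_0+4)\delta$, and reveal them. A signal is farther than $3\delta$ from its own mean with probability at most $1/9$. By~\eqref{eq:small} in dimension $N$, another mean lies within $R/20$ of that mean with probability at most $J\,14^{-N}\le1/8$. For some $i$, the mean nearest to $\hat x_i$ therefore identifies the component of $x_i$ with probability at least $1/4$. The measurements carry at most $\frac M2\log(1+R^2/\delta^2)$ nats about this component. Fano's inequality gives
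\[
\tfrac14\log J\le\log2+\tfrac M2\log(1+R^2/\delta^2),
\]
which implies the claim.

Finally, suppose $IM<JkN/8$. Let $x_i=R\,U_{j(i)}a_i$, where the labels $j(i)$ are uniform, and $U_j\in\R^{N\times k}$ and $a_i\in\R^k$ have independent standard normal entries. Again $\sigma_k=0$. Reveal the labels and the $a_i$. If class $j$ has $I_j$ signals, its measurements are linear functionals of $U_j$ that span a space $\mathcal L_j\subset\R^{N\times k}$ of dimension at most $I_jM$. The posterior of a signal $x_i$ in this class is Gaussian, with covariance proportional to $R^2$. This covariance vanishes only if $a_i$ lies in the subspace
\[
A_j=\{a\in\R^k:\ va^T\in\mathcal L_j\text{ for all }v\in\R^N\},
\]
which satisfies $N\dim A_j\le I_jM$. If $I_j<kN/M$, then $A_j$ is a proper subspace. As the $a_i$ are in general position, it contains at most $\dim A_j\le I_j/8$ of them. By Markov's inequality, a given signal belongs to a class with $I_j\ge kN/M$ with probability at most $(1+I/J)M/(kN)\le1/4$. As $R\to\infty$, the expected fraction of signals recovered to within $\delta$ therefore has upper limit at most $3/8$, a contradiction.
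\end{proof}

\section{Conclusion}

Statistical compressed sensing has been shown to keep its instance optimality, outside a small fraction of the signals, when the model is learned from the measurements alone. For mixtures of $J$ Gaussians, and for arbitrary collections compared with their best union of $J$ $k$-flats, it suffices to have $\mathcal{O}(k+\log J)$ noiseless Gaussian measurements per signal, $\mathcal{O}(N/M)$ matrices and $\mathcal{O}(JkN)$ scalar measurements in all. When $M\le N/8$ and $J\le2^N$, none of these orders can be lowered. The gluing theorem is not specific to mixtures. It reduces blind reconstruction in $\R^N$ to the learning of thin sets in $\R^M$, one matrix at a time.

Several questions remain. The decoders for mixtures are not efficient, their constants have not been optimized, and nothing is proved here about the convergence of the iterative algorithm of~\cite{yu}. It is not known whether the logarithm in Theorem~\ref{thm:any} is needed for groups of intermediate size. The proofs also rely on Gaussian matrices, and their extension to the subsampling operators used in imaging is open.

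\end{document}
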